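# Compactly epi-Lipschitzian Sets of Dimension One in Banach Spaces

Claude

*Autonomous unpublished manuscript*

A compactly epi-Lipschitzian closed convex set is known to have finite codimension. We show that this fails completely without convexity: every closed subset of a Banach space can be made compactly epi-Lipschitzian by adding a set of covering dimension at most one. In particular, every infinite dimensional Banach space contains a compactly epi-Lipschitzian set of dimension one. If the space is separable, such a set can be chosen so that three linear functionals embed it in $\mathbb R^3$.

We then construct, in infinite dimensional separable Hilbert space, one dimensional compactly epi-Lipschitzian sets whose adjacent tangent cone contains no plane at any point. The method also gives a Lipschitz compact-valued multifunction from $\mathbb R^2$ to $\mathbb R^2$ that admits a first order affine selection at no point of its graph.

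*Keywords:* Compactly epi-Lipschitzian set, covering dimension, tangent cone, Lipschitz multifunction

## 1. Introduction

Borwein and Strojwas [5] introduced compactly epi-Lipschitzian (CEL) sets as a class of sets in infinite dimensions whose tangent and normal cones behave much as they do in $\mathbb R^n$. The class contains the epi-Lipschitzian sets and the Lipschitz manifolds of finite codimension. Through the work of Loewen [16], Ioffe [11] and others, the CEL property became a standard hypothesis in subdifferential calculus and in necessary optimality conditions; see [18].

The geometric meaning of this hypothesis was determined in the convex case by Borwein, Lucet and Mordukhovich [4]. A nonempty closed convex set is CEL exactly when it has interior points relative to a closed affine subspace of finite codimension. For nonconvex sets, Ioffe's dual characterizations [11] also have the character of finite codimension conditions. Even Borwein's irregular example $\{x\in \ell_\infty:\liminf|x_n|=0\}$ from [3] is a union of closed hyperplanes. It is therefore natural to ask how much of the theorem of [4] holds for general closed sets. Must a CEL set in an infinite dimensional space contain a manifold of finite codimension, or at least be infinite dimensional? Must it have a tangent subspace of finite codimension at some point?

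The purpose of this paper is to answer these questions in the negative and to find the exact extent of the failure. Our main Theorem 2.4 shows that in any Banach space an arbitrary closed set becomes CEL after the addition of a set of dimension at most one. In infinite dimensions the compact set in the definition can be a two dimensional disc. Moreover, every CEL set is then locally a limit of one dimensional CEL sets that share one compact set. We know of no earlier example of a nonempty finite dimensional CEL set in an infinite dimensional space.

The closest earlier results concern open maps that raise dimension, first found by Kolmogorov [14]. Wilson [20], following Anderson, mapped the Menger curve openly onto every Peano continuum. The inverse of such a map is a continuous multifunction into $\mathbb R^3$ with one dimensional graph, but the CEL property requires a Lipschitz estimate. Johnson, Lindenstrauss, Preiss and Schechtman [12] obtained linear openness for maps from metric trees onto separable Banach spaces, but their fibers are not confined to a finite dimensional space. We need both features at once. Typical sets with a prescribed projection, with no Lipschitz condition, are studied in [2], where an injectivity phenomenon related to Theorem 2.4(iii) appears. Our use of Baire category is in the tradition of [6, 7].

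Section 2 contains the main theorem. In Section 3 we show that in separable Hilbert spaces the same typical sets have no tangent plane anywhere. Section 4 treats general CEL sets and proves that the numbers one, two and three in our results are optimal. Section 5 gives consequences for Lipschitz multifunctions.

All spaces are real. We write $B$ for the closed unit ball and $B(x,r)$ for a closed ball. For a metrizable space, $\dim$ is the covering dimension.

## 2. The dimension of compactly epi-Lipschitzian sets

We state the main theorem, comment on it, and then prove it.

### 2.1. The main results: statements and comments

Throughout, $X$ is a Banach space.

**Definition 2.1.** A closed set $S\subset X$ is *CEL at* $\bar x\in S$ if there are $r>0$ and a compact convex set $K$ such that
$$S\cap B(\bar x,r)+tB\subset S+tK\qquad(0<t\le r).$$
It is *CEL* if this holds at each of its points.

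Suppose $X=Y\oplus E$, where $Y$ is closed and $E$ is finite dimensional. Give $E$ a Euclidean norm $|\cdot|$, write points as $(y,u)$, and put $\pi(y,u):=u$. We use the equivalent norm $\|y\|+|u|$ on $X$. For $S\subset X$ let $S(y):=\{u:(y,u)\in S\}$.

**Definition 2.2.** A nonempty closed set $S\subset Y\oplus E$ is an *$L$-graph* if for all $(y,u)\in S$ and $y'\in Y$ there is $u'\in S(y')$ with $|u'-u|\le L\|y'-y\|$.

Equivalently, $y\mapsto S(y)$ is $L$-Lipschitz for the Hausdorff distance $d_H$. An $L$-graph is CEL in a global sense: with $K:=(1+L)B_E$,
$$S+tB\subset S+tK\qquad\text{for all }t>0. \tag{2.1}$$
Conversely, $L$-graphs are the local models of all CEL sets. This is a primal counterpart of the characterizations in [11], and we include a proof in Section 4.

**Proposition 2.3.** *Let $S$ be CEL at $\bar x$ with compact set $K$. Let $E\neq\{0\}$ be a finite dimensional subspace with $K\subset E+\frac12B$, and let $Y$ be a closed complement of $E$. Then $S$ coincides near $\bar x$ with an $L$-graph for some $L>0$.*

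Such an $E$ exists because $K$ is compact. Rescaling $|\cdot|$, we may always arrange that $L<1$.

The $1$-graphs form a complete space under the possibly infinite distance
$$\Delta(S,S'):=\sup_{y\in Y}d_H(S(y),S'(y)).$$
For a closed set $A\subset X$, let $\mathcal G(A)$ be the closure of the family of all $L$-graphs that have $L<1$ and contain $A$. This is a complete space, it has $X$ as a member, and all its members are $1$-graphs containing $A$. We write $\mathcal G:=\mathcal G(\emptyset)$. A property is *typical* if it holds on a dense $G_\delta$ set.

**Theorem 2.4.** *Let $X=Y\oplus E$ with $Y\ne\{0\}$ and $2\le\dim E<\infty$, and let $A\subset X$ be closed. A typical $S\in\mathcal G(A)$ satisfies:*

(i) *$\dim(S\setminus A)\le1$ and $\dim S=\max\{1,\dim A\}$.*

*When $X$ is separable and $A=\emptyset$, a typical $S$ also satisfies:*

(ii) *The projection $\pi$ is at most two-to-one on $S$.*

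(iii) *If $\dim E\ge3$, then $\pi$ maps $S$ homeomorphically onto a subset of $E$.*

**Corollary 2.5.** *Let $X$ be infinite dimensional.*

(i) *Every closed set $A\subset X$ lies in a nonempty closed set $S$ with $\dim(S\setminus A)\le1$ that satisfies (2.1) with a two dimensional disc $K$.*

(ii) *$X$ contains a connected CEL set of dimension one. If $X$ is separable, this set can be chosen so that three continuous linear functionals embed it homeomorphically in $\mathbb R^3$.*

(iii) *Near any of its points, a CEL set coincides with a Hausdorff limit of one dimensional closed sets that satisfy (2.1) with a common $K$.*

**Proof.** For (i), take $\dim E=2$. For (ii), take $A=\emptyset$ and $\dim E=3$, and pass to a component of $S$. By Lemma 4.1 below, it is again a $1$-graph and contains an arc. For (iii), combine Proposition 2.3 with the density of the typical sets. $\square$

**Remark 2.6.** In infinite dimensions none of the three numbers can be lowered. Theorem 4.2 shows that:

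- A nonempty CEL set contains arcs.
- If $K$ lies in a one dimensional subspace, the set contains a piece of a Lipschitz hypersurface.
- A nonempty CEL set admits no continuous injection into $\mathbb R^2$.

**Remark 2.7.** If $\Delta(S,X)\le\varepsilon$, then $S+\varepsilon B_E=X$. So a one dimensional CEL set can also satisfy conditions (ii)–(v) of [4, Theorem 2.5] in a very strong form, although it contains no two dimensional convex set.

### 2.2. Proof of the main theorem: reduction to compact sets

We use three classical facts about metrizable spaces [9, Chapters 1 and 4].

- **(D1)** A subspace of a space of dimension at most $n$ has dimension at most $n$. So does a countable union of closed subsets of dimension at most $n$.
- **(D2)** A space has dimension at most one if and only if it is the union of two subspaces of dimension at most zero. It has dimension at most zero if and only if it has a $\sigma$-discrete base of clopen sets.
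- **(D3)** (Hurewicz) If a compact space $H$ is mapped continuously onto $P$ with finite fibers, then $\dim H\le\dim P$.

To reduce to compact sets we use an idea of Katětov [13]. Choose a base $\bigcup_{j\ge1}\mathcal B_j$ of $Y$ in which each $\mathcal B_j$ is a discrete family of open sets, and put
$$\varphi_j(y):=\min\Big\{1,\operatorname{dist}\big(y,Y\setminus\textstyle\bigcup\mathcal B_j\big)\Big\}.$$
Give $Q:=[0,1]^{\mathbb N}$ the metric $d_Q(a,b):=\sup_j|a_j-b_j|/j$. Then $Q$ is compact and $\varphi:=(\varphi_j):Y\to Q$ is $1$-Lipschitz. If $Y$ is separable, we let each $\mathcal B_j$ consist of one set, and then $\varphi$ is a homeomorphic embedding.

Define $\psi:X\to E\times Q$ by $\psi(y,u):=(u,\varphi(y))$. For $S\in\mathcal G(A)$ and $m\ge 1$ put
$$S^{(m)}:=\{x\in S:\operatorname{dist}(x,A)\ge1/m,\ |\pi x|\le m\},\qquad H_m(S):=\overline{\psi(S^{(m)})},$$
where $\operatorname{dist}(x,\emptyset)=\infty$. The sets $H_m(S)$ are compact and increase with $m$.

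Let $\nu:=2$ if $\dim E=2$, and $\nu:=1$ otherwise. Call a compact set $H\subset E\times Q$ *$m$-thin* if:

(a) no $\nu+1$ points of $H$ have the same first coordinate and second coordinates pairwise at least $1/m$ apart;

(b) the projection of $H$ to $E$ is covered by finitely many open subsets of $E$ of diameter less than $1/m$, no three of which have a common point.

By compactness, a sufficiently small closed neighborhood of an $m$-thin set is $m$-thin.

**Lemma 2.8.** *For each $m$, the set of $S\in\mathcal G(A)$ for which $H_m(S)$ is $m$-thin has dense interior.*

We prove this in the next subsection, after deducing the theorem from it.

**Proof of Theorem 2.4.** By Baire's theorem, for a typical $S$ the set $H_m:=H_m(S)$ is $m$-thin for every $m$. Since these sets increase, each $H_m$ is $k$-thin for all $k\ge m$. Hence the projection of $H_m$ to $E$ is at most $\nu$-to-one and its image has dimension at most one. By (D3), $\dim H_m\le1$.

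Write $H_m=Z_0\cup Z_1$ with $\dim Z_i\le0$, and let $W_i:=S^{(m)}\cap\psi^{-1}(Z_i)$. Fix $i$ and a countable base of $Z_i$ consisting of relatively clopen sets. For each $j$ and each member $C$ of this base on which the coordinate $a_j$ is positive, consider the sets
$$W_i\cap\psi^{-1}(C)\cap(U\times E),\qquad U\in\mathcal B_j. \tag{2.2}$$
They partition a clopen subset of $W_i$ into open sets, so they form a discrete family of clopen subsets of $W_i$.

These countably many families form a base of $W_i$. Indeed, let $O\times O'$ be an open neighborhood of $(y,u)\in W_i$. Choose $j$ and $U\in\mathcal B_j$ with $y\in U\subset O$, and then choose $C$ with $\psi(y,u)\in C\subset O'\times\{a:a_j>0\}$. The set (2.2) contains $(y,u)$ and lies in $O\times O'$.

By (D2), $\dim S^{(m)}\le1$. The closed sets $S^{(m)}$ cover $S\setminus A$, so (D1) gives $\dim(S\setminus A)\le1$ and $\dim S\le\max\{1,\dim A\}$. Equality holds because $S$ contains $A$ and, by Lemma 4.1, an arc. This proves (i).

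If $X$ is separable and $A=\emptyset$, then $\psi$ is an embedding and $S^{(m)}=S\cap\pi^{-1}(mB_E)$. This gives (ii). If also $\nu=1$, the projection of the compact set $H_m$ to $E$ is injective, hence an embedding. So $\pi$ embeds each $S\cap\pi^{-1}(mB_E)$, and (iii) follows. $\square$

### 2.3. Proof of the main theorem: approximation by sheets

We shall approximate an $L$-graph, at almost no cost in the constant, by one whose values lie on a network of segments. As $y$ moves, a point of $E$ travels along the network and pursues $S(y)$ with a small delay. The vertices carry labels that record $\varphi(y)$ approximately.

A *sheet* is the graph of a Lipschitz map $g:Y\to E$ restricted to a closed set $D\subset Y$.

**Lemma 2.9.** *Let $(g_i,D_i)$ be a family of sheets, not all empty, with each $g_i$ $L$-Lipschitz, and let $c>0$. Suppose that for every $i$ and $y\in\operatorname{bd}D_i$ there is $j$ with $g_j(y)=g_i(y)$ and $B(y,c)\subset D_j$. Then the closure of the union of the sheets is an $L$-graph.*

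**Proof.** Let $y\in D_i$ and $y'\in Y$. Move along $[y,y']$ on sheet $i$, and change sheet as in the hypothesis on reaching the boundary of the current domain. Successive changes are at least $c$ apart. So after finitely many changes we reach a point $(y',u')$ of a sheet, and $|u'-g_i(y)|\le L\|y'-y\|$. This property passes to the closure because bounded subsets of $E$ are relatively compact. $\square$

**The construction.** Let $S\supset A$ be an $L$-graph, let $L<\lambda<1$, and let $\varepsilon>0$. Fix $0<\eta<\lambda-L$ and put $\rho:=\eta\varepsilon/3$. Choose $0<\delta<\rho/10$ so small that
$$(L+\eta)\frac{\rho+2\delta}{\rho-5\delta}\le\lambda,\qquad\frac{2\delta}{\rho}\le\lambda. \tag{2.3}$$
Give $E\times Q$ the metric $d((u,a),(u',a')):=|u-u'|+\eta\,d_Q(a,a')$.

Choose a set $V\subset E$ of *vertices*, with finitely many in each bounded set, and labels $a(v)\in Q$, so that the points $\hat v:=(v,a(v))$ are $\delta$-dense in $E\times Q$. We also require:

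**(GP)** No three vertices are collinear, and a point of $E\setminus V$ lies on at most $\nu$ segments joining vertices.

To obtain this, take the product of a fine lattice in $E$ with a fine finite net in $Q$, and slightly move the first coordinates one at a time. If $\dim E\ge3$, keep each new vertex off the affine hulls of at most three earlier vertices. If $\dim E=2$, keep it off the earlier vertices and off the lines joining an earlier vertex to another one or to a crossing point of earlier segments. Each step excludes only a nowhere dense set.

Call $v,v'\in V$ *neighbors* if $d(\hat v,\hat v')\le\rho+2\delta$. We allow $v=v'$. For each $v$, the function
$$y\mapsto\min\{2\rho,\ \operatorname{dist}(v,S(y))+\eta\,d_Q(a(v),\varphi(y))\}$$
is $(L+\eta)$-Lipschitz. Let $f_v$ be any $(L+\eta)$-Lipschitz function within $\delta$ of it; this freedom is used only in Section 3. Put $D_v:=\{y:f_v(y)\le\rho\}$. Two facts follow.

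**(F1)** If $u\in S(y)$, there is $v$ with $d(\hat v,\psi(y,u))\le\delta$, and then $f_v(y)\le2\delta$.

**(F2)** If $y\in D_v$, there is $u\in S(y)$ with $d(\hat v,\psi(y,u))\le\rho+\delta$. By (F1), $v$ then has a neighbor $v'$ with $f_{v'}(y)\le2\delta$.

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,3\delta]$ and $1$ on $[\rho-\delta,\infty)$, with $0\le\chi'\le1/(\rho-5\delta)$. For each ordered pair of neighbors define a *main sheet* by
$$g_{vv'}(y):=v+\chi(f_{v'}(y))\,(v'-v),\qquad\text{with domain }D_{v'}. \tag{2.4}$$
For each $(y_0,u_0)\in A$, choose $v$ by (F1) and define an *auxiliary sheet* by
$$y\mapsto u_0+\min\{1,2\|y-y_0\|/\rho\}\,(v-u_0),\qquad\text{with domain }B(y_0,\rho/2).$$
Let $S_0$ be the closure of the union of all these sheets.

**Lemma 2.10.** *The set $S_0$ is a $\lambda$-graph containing $A$, and $\Delta(S,S_0)\le\varepsilon$. Every point of $S_0$ at distance more than $\varepsilon$ from $A$ lies on a main sheet. If $(y,u)$ lies on the sheet (2.4), then $u\in[v,v']$ and $\varphi(y)$ is within $\varepsilon$ of both $a(v)$ and $a(v')$.*

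**Proof.** *Step 1: $S_0$ is a $\lambda$-graph containing $A$.*

All the maps are $\lambda$-Lipschitz by (2.3). At a boundary point $y$ of its domain, each sheet takes as its value a vertex $v$ with $y\in D_v$. For a main sheet this holds because $\chi(\rho)=1$. For an auxiliary sheet it holds because $f_v(y)\le2\delta+\rho/2\le\rho$.

Take $v'$ from (F2). Then $g_{vv'}(y)=v$ and $B(y,\rho/2)\subset D_{v'}$, so Lemma 2.9 applies. The auxiliary sheets cover $A$.

*Step 2: the distance from $S$.*

If $u\in S(y)$, the vertex $v$ from (F1) satisfies $|u-v|\le\delta$ and $v=g_{vv}(y)\in S_0(y)$. Conversely, a point $(y,u)$ of a main sheet satisfies $\operatorname{dist}(u,S(y))\le2\rho+3\delta$ by (F2). On an auxiliary sheet this distance is at most $\delta+\rho/2$. These bounds pass to the closure, so $\Delta(S,S_0)\le3\rho\le\varepsilon$.

*Step 3: the remaining assertions.*

The auxiliary sheets lie within $\delta+\rho/2\le\varepsilon$ of $A$. Only finitely many main sheets meet each set $\pi^{-1}(mB_E)$, so their union is closed. Finally, if $y\in D_{v'}$, then (F2) gives $\eta\,d_Q(\varphi(y),a(v'))\le\rho+\delta$. Hence $\eta\,d_Q(\varphi(y),a(v))\le2\rho+3\delta\le\eta\varepsilon$. $\square$

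**Proof of Lemma 2.8.** The $L$-graphs with $L<1$ that contain $A$ are dense in $\mathcal G(A)$. Apply the construction to one of them, with $\varepsilon<1/(2m)$ as small as we wish. Let $H$ be the part over $(m+1)B_E$ of the union, over all neighbors $v,v'$, of the sets
$$[v,v']\times\big(B(a(v),\varepsilon)\cap B(a(v'),\varepsilon)\big).$$
This set is compact, and its projection lies in finitely many segments, so (b) holds. By (GP), its fiber over a vertex lies in one ball of radius $\varepsilon$, and every other fiber lies in $\nu$ such balls. So (a) holds as well.

Choose $0<\theta<1/(2m)$ such that the closed $\theta$-neighborhood of $H$ is $m$-thin. Let $S'\in\mathcal G(A)$ satisfy $\Delta(S',S_0)<\theta$, and let $(y,u)\in S'^{(m)}$. There is $u'\in S_0(y)$ with $|u-u'|<\theta$. The point $(y,u')$ is more than $\varepsilon$ from $A$, so $\psi(y,u')\in H$ by Lemma 2.10. Thus $H_m(S')$ lies in the closed $\theta$-neighborhood of $H$ and is $m$-thin. $\square$

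## 3. Tangent cones of compactly epi-Lipschitzian sets

We turn to the infinitesimal form of finite codimension. The *adjacent tangent cone* [1] to $S$ at $x\in S$ is
$$T(x;S):=\{h\in X:\operatorname{dist}(x+th,S)=o(t)\text{ as }t\downarrow0\}.$$
For a closed convex CEL set it is a subspace of finite codimension at each relative interior point. Small topological dimension does not by itself exclude large tangent cones, as the density points of a Cantor set of positive measure in $\mathbb R^n$ show. So a separate argument is needed.

**Theorem 3.1.** *Let $Y\neq\{0\}$ be a separable Hilbert space and let $2\le\dim E<\infty$. For a typical $S\in\mathcal G$, the following hold at every $x\in S$:*

(i) *Every $(h,z)\in T(x;S)$ satisfies $|z|=\|h\|$.*

(ii) *The set $\pi(T(x;S))$ lies in the union of two lines.*

*Consequently, $T(x;S)$ contains no two dimensional linear subspace.*

Since two typical properties hold simultaneously, these sets can also be taken one dimensional. We make no assertion about the larger contingent cone.

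### 3.1. From chords to tangents

Let $\mathcal C$ be a family of cones in $X$. Denote by $\mathcal T(\mathcal C,m)$ the set of $S\in\mathcal G$ with the following property: for each $x\in S$ with $|\pi x|\le m$, there are $C\in\mathcal C$ and $0<r<1/m$ such that
$$S\cap B(x,r)\subset x+C+(r/m)B. \tag{3.1}$$

**Lemma 3.2.** *Let $S_*\in\mathcal G$, $N\in\mathbb N$ and $r_0>0$. Suppose that for each $x\in X$ with $|\pi x|\le m$ there is $C\in\mathcal C$ such that $S_*\cap B(x,r_0)$ is a union of at most $N$ sets $P$ with $P-P\subset C$. Then $S_*$ is an interior point of $\mathcal T(\mathcal C,m)$.*

**Proof.** We may assume $r_0<1/m$. Put $r_i:=r_0(4m)^{-i}$. Let $\Delta(S,S_*)<r_{N+1}$, and let $x\in S$ with $|\pi x|\le m$. One of the $N+1$ intervals $(r_{i+1},r_i]$, $0\le i\le N$, contains none of the numbers $\operatorname{dist}(x,P)$. Put $r:=r_i/2$ for this $i$.

A point $x'\in S\cap B(x,r)$ is at distance less than $r_{i+1}$ from some $x''\in S_*\cap B(x,r_i)$. A set $P$ containing $x''$ has $\operatorname{dist}(x,P)\le r_i$, hence $\operatorname{dist}(x,P)\le r_{i+1}$. So $x'-x\in P-P+2r_{i+1}B$, and $2r_{i+1}=r/m$. $\square$

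We use two kinds of cones. For a unit vector $w\in Y$ and $k\ge1$, let
$$C_{w,k}:=\Big\{(h,z):\ (1-1/k)\|h\|-\big\|h-\|h\|w\big\|\le|z|\le\|h\|\Big\}.$$
Let $\mathcal C_m$ consist of the cones
$$\{(h,z):\operatorname{dist}(z,\mathbb Re\cup\mathbb Re')\le\|h\|/m\},$$
where $e,e'$ are unit vectors of $E$.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, each of the sets $\mathcal T(\mathcal C_m,m)$ and $\mathcal T(\{C_{w,k}\},m)$ has dense interior in $\mathcal G$.*

**Proof of Theorem 3.1.** Let $w$ run through a countable dense subset of the unit sphere of $Y$. A typical $S$ belongs to all the corresponding sets in Lemma 3.3. Fix $x\in S$. If $(h,z)\in T(x;S)$ has norm less than one, then for every sequence $r_m\to0^+$ there are, for large $m$, points
$$x+r_m(h,z)+o(r_m)\in S\cap B(x,r_m). \tag{3.2}$$

Use the radii given by (3.1) for the closed cone $C_{w,k}$. This yields $T(x;S)\subset C_{w,k}$ for all $w$ and $k$, so $|z|\le\|h\|$. If $h\ne0$, let $w\to h/\|h\|$ and $k\to\infty$ to get $|z|\ge\|h\|$. This proves (i).

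Next use the radii given by (3.1) for $\mathcal C_m$, and pass to a subsequence along which the associated unit vectors converge to $e$ and $e'$. These vectors do not depend on $(h,z)$, and (3.2) gives $z\in\mathbb Re\cup\mathbb Re'$. This proves (ii).

By (i), $\pi$ is injective on any linear subspace contained in $T(x;S)$. By (ii), such a subspace has dimension at most one. $\square$

### 3.2. Smooth and corrugated sheets

We use the regularization theorem of Lasry and Lions [15]. A bounded $\ell$-Lipschitz function on a Hilbert space is within $\delta$ of an $\ell$-Lipschitz differentiable function whose gradient is Lipschitz, with a constant depending only on $\ell$ and $\delta$. The perturbation in Step 2 below is a sawtooth version of Nash's method of adding fast normal oscillations [19].

**Proof of Lemma 3.3.** Apply the construction of Subsection 2.3 with $A=\emptyset$ to an arbitrary $L$-graph with $L<1$. Choose the functions $f_v$ with uniformly Lipschitz gradients. The resulting set $S_0$ is the union of the main sheets. It suffices to find interior points of the two sets arbitrarily close to $S_0$.

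*Step 1: $S_0$ is interior to $\mathcal T(\mathcal C_m,m)$.*

Consider the finitely many sheets whose segments meet $(m+1)B_E$. The derivative $\chi'$ vanishes wherever $\chi\in\{0,1\}$, and no vertex is interior to a segment. So by compactness there is $\beta>0$ such that, for each of these sheets,
$$\operatorname{dist}(g(y),V)\le2\beta\ \Longrightarrow\ \|Dg(y)\|\le1/(2m).$$
Choose $0<r_0<\min\{\beta,1\}$ so that each $Dg$ varies by at most $1/(2m)$ on balls of radius $r_0$. By (GP) and compactness, we may also assume that $B(u,r_0)$ meets at most two segments whenever $|u|\le m$ and $\operatorname{dist}(u,V)\ge\beta$.

Let $|\pi x|\le m$, and take as the sets $P$ the intersections of the sheets with $B(x,r_0)$. If $\operatorname{dist}(\pi x,V)<\beta$, every $(h,z)\in P-P$ has $|z|\le\|h\|/m$. Otherwise every such $z$ is parallel to one of two fixed segments. In both cases the hypothesis of Lemma 3.2 holds.

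*Step 2: corrugating the sheets.*

Fix $w$ and $k$, and choose $\mu$ with $\max\{\lambda,1-1/k\}<\mu<1$. Write a main sheet as $g_{vv'}(y)=v+p(y)e$, where $e$ is a unit vector and $p:=|v'-v|\,\chi\circ f_{v'}$. Put
$$\tau(y):=\nabla p(y)/\mu,\qquad s(y):=\langle\tau(y),w\rangle.$$
Then $|s|\le\|\tau\|\le\lambda/\mu<1$.

Let $\gamma,\sigma\in(0,1)$, let $J:=\gamma\mathbb Z\cap[-\lambda/\mu,\lambda/\mu]$, and let $\Lambda(r):=\operatorname{dist}(r,2\sigma\mathbb Z)$. Define
$$\ell_j(y):=\frac{\mu\langle y,w\rangle-j\,p(y)}{\sqrt{1-j^2}},\qquad \xi(y):=\max_{j\in J}\Big[\Lambda(\ell_j(y))-\frac\sigma\gamma|s(y)-j|\Big].$$
We have $0\le\Lambda\le\sigma$, and some $j\in J$ is within $\gamma$ of $s(y)$. Hence $|\xi|\le\sigma$, and every maximizing $j$ satisfies $|s(y)-j|\le2\gamma$. Where $\nabla p(y)=0$, the maximum is attained at $j=0$, so $\xi(y)=\Lambda(\mu\langle y,w\rangle)$.

Fix a unit vector $n_0\in E$, the same for all sheets. Since $\dim E\ge2$, there is a $(4/\delta)$-Lipschitz map from $\mathbb R$ to the unit sphere of $E$ that equals $n_0$ outside $(2\delta,\rho)$ and is orthogonal to $e$ on $[3\delta,\rho-\delta]$. Let $n(y)$ be its value at $f_{v'}(y)$. For every $y$,
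$$\tau(y)=0\quad\text{or}\quad n(y)\perp e. \tag{3.3}$$

Replace each sheet $g$ by $\tilde g:=g+\xi n$, keeping its domain, and let $S_1$ be the union of the new sheets. This union is locally finite, hence closed. The changes of sheet in Lemma 2.10 occur where $f_{v'}=\rho$ on the old sheet and $f_{v'}\le2\delta$ on the new one. At such a point both sheets receive the same increment $\Lambda(\mu\langle y,w\rangle)n_0$. So the matching condition of Lemma 2.9 still holds.

*Step 3: chords of the new sheets.*

With $\tau,s,n$ evaluated at $y$, define linear maps $M_y^\pm:Y\to E$ by
$$M_y^\pm h:=\mu\langle\tau,h\rangle e\pm\mu\frac{\langle w-s\tau,h\rangle}{\sqrt{1-s^2}}\,n.$$
The form $b(h,h'):=\langle h,h'\rangle-\langle\tau,h\rangle\langle\tau,h'\rangle$ is positive definite. By (3.3) and the Cauchy–Schwarz inequality,
$$\mu^{-2}|M_y^\pm h|^2=\langle\tau,h\rangle^2+\frac{b(w,h)^2}{b(w,w)}\le\|h\|^2,$$
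with equality for $h=w$. Thus
$$\|M_y^\pm\|=|M_y^\pm w|=\mu. \tag{3.4}$$

Fix $y_0\in Y$. For $j\in J$ and $i\in\mathbb Z$, consider the closed set of $y\in B(y_0,\sigma)$ at which $j$ is maximizing and $\ell_j(y)\in[i\sigma,(i+1)\sigma]$. These *pieces* cover the ball. The number of nonempty pieces is bounded independently of $y_0$ and of the sheet, since the functions $\ell_j$ are uniformly Lipschitz.

Let $y$ and $y+h$ lie in one piece. The following estimates hold with constants independent of the sheet and of $y_0,\gamma,\sigma$:
$$\begin{aligned}
p(y+h)-p(y)&=\mu\langle\tau(y),h\rangle+O(\sigma)\|h\|,\\
\xi(y+h)-\xi(y)&=\pm\mu\frac{\langle w-j\tau(y),h\rangle}{\sqrt{1-j^2}}+O(\sigma/\gamma)\|h\|,\\
\xi(y+h)\,\big(n(y+h)-n(y)\big)&=O(\sigma)\|h\|.
\end{aligned}$$
Replacing $j$ by $s(y)$ in the second line costs $O(\gamma)\|h\|$.

Choose $\kappa>0$ with $\mu+\kappa<1$ and $\mu-\kappa>1-1/k$. Taking first $\gamma$ and then $\sigma$ small, we obtain, for the appropriate sign,
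$$|\tilde g(y+h)-\tilde g(y)-M_y^\pm h|\le\kappa\|h\|. \tag{3.5}$$

So $\tilde g$ is $(\mu+\kappa)$-Lipschitz on each piece. Every segment in $Y$ is covered by finitely many closed pieces, so $\tilde g$ is $(\mu+\kappa)$-Lipschitz on $Y$. By Lemma 2.9, $S_1\in\mathcal G$, and clearly $\Delta(S_1,S_0)\le\sigma$.

By (3.4) and (3.5), the graph $P$ of $\tilde g$ over a piece satisfies $P-P\subset C_{w,k}$. Only finitely many sheets meet $\pi^{-1}((m+1)B_E)$. So Lemma 3.2, with $r_0=\sigma$, shows that $S_1$ is interior to $\mathcal T(\{C_{w,k}\},m)$. $\square$

**Remark 3.4.** Every infinite dimensional separable Banach space $X$ contains a nonempty CEL set with no plane in any adjacent tangent cone. Write $X=Y\oplus E$ with $\dim E=2$. Take a bounded linear injection $R:Y\to\ell_2$ and a set $S\subset\ell_2\oplus E$ from Theorem 3.1. Then $\{(y,u):(Ry,u)\in S\}$ is a $\|R\|$-graph, and the linear injection $(h,z)\mapsto(Rh,z)$ carries its tangent cones into those of $S$.

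## 4. Properties shared by all compactly epi-Lipschitzian sets

The proofs in this section are independent of the preceding constructions. The first uses an iteration like that of [4, Lemma 2.11].

**Proof of Proposition 2.3.** Assume $\bar x=0$, and work first in the original norm of $X$. Let $M:=\max_{k\in K}\|k\|$. Take $x\in S$ with $\|x\|\le r/2$, and $z\in X$ with
$$0<t:=\operatorname{dist}(z-x,E)\le \frac{r}{4(1+M)}.$$
Choose $h\in z-x+E$ with $\|h\|=t$. Then $x+h=x_1+tk$ for some $x_1\in S$ and $k\in K$. Hence
$$\operatorname{dist}(z-x_1,E)\le t/2,\qquad\|x_1-x\|\le(1+M)t.$$
Repeat this step. The iterates stay in $B(0,r)$ and reach, or converge to, a point $x'\in S\cap(z+E)$ with $\|x'-x\|\le2(1+M)t$.

It follows that there are $L,c>0$ such that the condition of Definition 2.2 holds for $(y,u)\in S\cap B(0,c)$ and $\|y'-y\|\le c$. Choose $c'>0$ with
$$O:=\{(y,u):L\|y\|+|u|<c'\}\subset B(0,c).$$
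The set $X\setminus O$ is an $L$-graph, as one sees by moving $u$ away from the origin. Hence $S\cup(X\setminus O)$ satisfies the condition for $\|y'-y\|\le c$, and so for all $y'$ by subdividing $[y,y']$. It agrees with $S$ in $O$. $\square$

The next lemma is well known; see [10].

**Lemma 4.1.** *Let $S$ be an $L$-graph, $(y,u)\in S$ and $y'\in Y$. There is an $L$-Lipschitz map $g:[y,y']\to E$ with $g(y)=u$ whose graph lies in $S$.*

**Proof.** Divide the segment into $k$ equal parts, apply Definition 2.2 successively, and interpolate linearly. By the Arzelà–Ascoli theorem a subsequence of these maps converges uniformly. The graph of the limit lies in the closed set $S$. $\square$

**Theorem 4.2.** *Let $X$ be infinite dimensional, let $S$ be CEL at $\bar x$ with compact set $K$, and let $W$ be a neighborhood of $\bar x$ in $S$.*

(i) *$W$ contains an arc, and a point $x$ at which $T(x;S)$ contains a line.*

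(ii) *There is no continuous injection of $W$ into $\mathbb R^2$.*

(iii) *If $K$ lies in a one dimensional subspace $E$, then $W$ contains the graph of a Lipschitz map from a ball of a complementary closed hyperplane into $E$.*

**Proof.** By Proposition 2.3 we may assume that $\bar x=0$ and that $S$ is an $L$-graph over an infinite dimensional $Y$.

(i) Lift a short segment by Lemma 4.1. The lift is a Lipschitz arc in a finite dimensional space, so it has a tangent line almost everywhere.

(ii) Take independent vectors $e_1,e_2,e_3\in Y$ and a small $c>0$. The sets
$$se_3+\big([-c,c]e_1\cup[0,c]e_2\big),\qquad0\le s\le c,$$
are pairwise disjoint triods, that is, copies of the letter T. Choose $u_s\in S(se_3)$ with $|u_s|\le Ls\|e_3\|$, and lift the three legs from $(se_3,u_s)$. This gives uncountably many disjoint triods in $W$. By Moore's theorem [17], every family of disjoint triods in the plane is countable.

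(iii) Identify $E$ with $\mathbb R$. The assertion is clear if $0\in\operatorname{int}S$. Otherwise take $(y_0,u_0)\notin S$ close to $0$, and $u_1\in S(y_0)$ with $|u_1|\le L\|y_0\|$. By symmetry assume $u_1>u_0$. Choose a small $c>0$ such that $S$ misses $B(y_0,c)\times[u_0-2Lc,u_0+2Lc]$, and put
$$g(y):=\min\{u\in S(y):u>u_0\},\qquad y\in B(y_0,c).$$
The value $g(y_0)$ is defined and lies in $(u_0,u_1]$. If $g(y)$ is defined, it exceeds $u_0+2Lc$. For any $y'$ in the ball, $S(y')$ has a point within $L\|y'-y\|\le2Lc$ of $g(y)$, and this point exceeds $u_0$. So $g(y')$ is defined and $g(y')\le g(y)+L\|y'-y\|$.

Thus $g$ is $L$-Lipschitz on the whole ball. Its graph lies in $W$ if $(y_0,u_0)$ and $c$ are small enough. $\square$

## 5. Applications to Lipschitz multifunctions

Let $\mathcal F(Y,\mathbb R^n)$ be the space of $1$-Lipschitz multifunctions from $Y$ to $\mathbb R^n$ with nonempty compact values and bounded range, under the uniform Hausdorff distance. Each of its members $F$ is the limit of $\lambda F$ as $\lambda\uparrow1$. So, on passing to graphs, it is an open and closed subset of $\mathcal G$.

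**Theorem 5.1.** *Let $Y\neq\{0\}$ be a Banach space and $n\ge2$. A typical $F\in\mathcal F(Y,\mathbb R^n)$ has the following properties.*

(i) *$F$ has no continuous selection on any subset of $Y$ of dimension at least two.*

(ii) *If $Y$ is separable and $n\ge3$, the values of $F$ are pairwise disjoint.*

(iii) *If $Y$ is a separable Hilbert space, there are no $y\in Y$, $u\in F(y)$, two dimensional subspace $Y_0\subset Y$ and linear map $M:Y_0\to\mathbb R^n$ such that*
$$\operatorname{dist}(u+tMh,F(y+th))=o(t)\quad\text{as }t\downarrow0,\text{ for every }h\in Y_0. \tag{5.1}$$

**Proof.** A continuous selection on $Z\subset Y$ embeds $Z$ in the graph of $F$, so (i) follows from Theorem 2.4(i). Part (ii) follows from Theorem 2.4(iii). Condition (5.1) puts the graph of $M$ in the adjacent tangent cone to the graph of $F$ at $(y,u)$, which Theorem 3.1 excludes. $\square$

For $Y=\mathbb R^2$, Rademacher's theorem gives (5.1) almost everywhere for single-valued Lipschitz maps. For almost every $y$ and a suitable $u$, it also holds for Lipschitz multifunctions with compact convex values, by the Steiner selection [1, Chapter 9], and for Almgren's multiple-valued Lipschitz maps [8]. Theorem 5.1(iii) shows that for general compact values in $\mathbb R^2$ it can fail at every point of the graph.

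## References

[1] J.-P. Aubin, H. Frankowska: Set-Valued Analysis, Birkhäuser, Boston, 1990.

[2] J. Bell, E. Fleissner-Kates, T. Keleti: Typical Kakeya-type sets and their typical code sets, arXiv:2610.37419 (2026).

[3] J. M. Borwein: Epi-Lipschitz-like sets in Banach space: theorems and examples, Nonlinear Anal. 11 (1987) 1207–1217.

[4] J. M. Borwein, Y. Lucet, B. S. Mordukhovich: Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[5] J. M. Borwein, H. M. Strojwas: Tangential approximations, Nonlinear Anal. 9 (1985) 1347–1366.

[6] J. M. Borwein, X. Wang: Lipschitz functions with maximal Clarke subdifferentials are generic, Proc. Amer. Math. Soc. 128 (2000) 3221–3229.

[7] A. Cellina: On the differential inclusion $x'\in[-1,+1]$, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 69 (1980) 1–6.

[8] C. De Lellis, E. N. Spadaro: Q-valued functions revisited, Mem. Amer. Math. Soc. 211 (2011), no. 991.

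[9] R. Engelking: Theory of Dimensions, Finite and Infinite, Heldermann, Lemgo, 1995.

[10] H. Hermes: On continuous and measurable selections and the existence of solutions of generalized differential equations, Proc. Amer. Math. Soc. 29 (1971) 535–542.

[11] A. D. Ioffe: Codirectional compactness, metric regularity and subdifferential calculus, in: Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc. (2000) 123–163.

[12] W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman: Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$, J. Funct. Anal. 194 (2002) 332–346.

[13] M. Katětov: On the dimension of non-separable spaces I, Czechoslovak Math. J. 2 (1952) 333–368.

[14] A. Kolmogoroff: Über offene Abbildungen, Ann. of Math. 38 (1937) 36–38.

[15] J.-M. Lasry, P.-L. Lions: A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

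[16] P. D. Loewen: Limits of Fréchet normals in nonsmooth analysis, in: Optimization and Nonlinear Analysis (Haifa, 1990), Pitman Res. Notes Math. Ser. 244, Longman (1992) 178–188.

[17] R. L. Moore: Concerning triods in the plane and the junction points of plane continua, Proc. Nat. Acad. Sci. USA 14 (1928) 85–88.

[18] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[19] J. Nash: $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383–396.

[20] D. C. Wilson: Open mappings of the universal curve onto continuous curves, Trans. Amer. Math. Soc. 168 (1972) 497–515.
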